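# Hardness of Approximating Mixed-Criticality Schedulability on One Processor with Many Criticality Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schedulability of ordinary sporadic tasks on one preemptive processor can be decided in polynomial time up to an arbitrarily small error in processor speed. We show that this fails, under standard complexity assumptions, for constrained-deadline mixed-criticality tasks when the number $L$ of criticality levels is part of the input. It is PSPACE-hard to distinguish systems that some online algorithm schedules at unit speed from systems that no online algorithm schedules at speed $1.01$. For a smaller absolute constant $1+\varepsilon_0$, the same problem is NP-hard in the strong sense. Both results hold at arbitrarily small utilization. Hence no pseudo-polynomial test comes within a speed factor $1+\varepsilon_0$ of the best online scheduler unless P = NP. Under the Exponential Time Hypothesis, this remains true if the running time may be multiplied by $2^{O(L^{1-\beta})}$, for any fixed $\beta>0$.

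## I. Introduction

In Vestal's mixed-criticality model [1], a task has one execution budget for each level of assurance. When some job overruns its budget at one level, the tasks of that criticality lose their guarantees, and the others must be served up to their next budgets. A scheduler learns of an overrun only when it happens. It may therefore spend time on jobs that later turn out not to matter.

Easwaran [2] judged algorithms for such systems by three criteria:

- **P1:** inexpensive decisions at run time;
- **P2:** an efficient test that is exact or at least tight, with pseudo-polynomial time counted as efficient;
- **P3:** acceptance of a large share of the feasible systems.

Building on Ekberg and Yi [3], he proposed a two-level test that bounds the demand before and after a mode switch together, and a heuristic that uses it to tighten deadlines. He noted that its extension to $L$ levels enumerates all switch instants and so takes time exponential in $L$. He left the design of a faster test open. Gu and Easwaran [4] obtained one by examining only two consecutive levels at a time. This raises the question whether an efficient multi-level test must give something up, or whether P2 and P3 can be met together up to a negligible loss of speed.

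Speed-up bounds in this area usually compare an algorithm with a clairvoyant scheduler. With two levels, the optimal bound is the golden ratio for finite job sets [5] and $4/3$ for implicit-deadline tasks [6]. With $L$ levels, the algorithm of [5] for job sets has bound $\Theta(L/\log L)$. As Agrawal and Baruah [7] stressed, such bounds mix the cost of missing information with the cost of limited computation. To isolate the second cost, one has to compare with the best *online* scheduler, and we do so here.

Exact online feasibility is strongly NP-hard already with two levels [5], [7]. Exact methods for analyzing a given scheduler explore large state spaces [8]. However, hardness of an exact problem says little about approximation. With one level the exact problem is coNP-hard [9], yet it has a pseudo-polynomial test when utilization is bounded away from one [10], and a polynomial test for any fixed error in speed [11]. To our knowledge, no hardness result with a constant speed gap was known for preemptive uniprocessor mixed-criticality scheduling.

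| Levels | Speed gap | Complexity of online feasibility |
|---|---|---|
| One | none | coNP-hard [9] |
| One | any fixed $1+\varepsilon$ | polynomial [11] |
| Two | none | strongly NP-hard [5], [7] |
| Part of the input | $1.01$ | PSPACE-hard (Theorem 1) |
| Part of the input | some constant $1+\varepsilon_0$ | strongly NP-hard (Theorem 2) |

**Contributions.** We prove the last two rows of the table. Theorem 2 shows that every pseudo-polynomial multi-level test loses a constant speed factor unless P = NP, whichever scheduler it is designed for. Under the Exponential Time Hypothesis, avoiding this loss takes time nearly exponential in $L$.

Theorem 1 also limits much slower tests. Suppose a test tries all tightened deadlines, and checks a demand inequality for all interval lengths and all switch instants. It still cannot come within a factor $1.01$ of the online optimum, unless PSPACE collapses to the second level of the polynomial hierarchy.

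The difficulty is that a constant amount of extra speed hides any job that is small compared with the interval under study. Few jobs matter at any one time scale, and distant scales appear to be independent. We link them by a chain of carry-over jobs whose sizes double. The chain passes one bit across any number of scales without accumulating error. It exploits the work wasted on jobs that are later dropped, which is also the subject of the analysis in [2].

Both reductions use a growing number of levels. They say nothing about a fixed $L$, or about tests that are only required to be tight for one prescribed policy.

## II. System Model

### A. Tasks and tests

There are criticality levels $1,\dots,L$. Task $\tau_i$ has a minimum separation $T_i$, a deadline $D_i\le T_i$, a criticality $L_i$, and budgets $C_i(1)\le\dots\le C_i(L_i)$. All are positive integers. We put $C_i(\ell)=C_i(L_i)$ for $\ell>L_i$. Jobs of $\tau_i$ are released at real times at least $T_i$ apart, and each needs at most $C_i(L_i)$ units of work. The utilization is $\sum_i C_i(L_i)/T_i$.

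A processor of speed $s$ does $s$ units of work per unit of time. An *online scheduler* is deterministic and preemptive. It knows the task parameters, and learns of releases and completions as they occur.

The *observed level* at time $t$ is the least $\ell$ such that every finished job received at most its level-$\ell$ budget, and every unfinished job has received less than that budget. A scheduler is correct if each job finishes by its deadline unless the observed level then exceeds its criticality. A system is *feasible at speed $s$* if it has a correct online scheduler at that speed. Our results hold whether or not several jobs may share the processor at one instant.

A test is *$\alpha$-tight* if it accepts only systems that are feasible at unit speed, and accepts all systems that are feasible at speed $1/\alpha$. By rescaling time, such a test distinguishes systems feasible at speed $1$ from systems infeasible at speed $\alpha$.

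### B. The level game

It is convenient to let an adversary announce the level. Adversaries that reveal overruns at chosen moments appear in [5], and scheduling games appear in [12].

In the *level game*, each task has a deadline, a *birth level*, a criticality, and rational budgets. The budgets are zero below the birth level, and positive and nondecreasing from there on. Play starts at level 1 and obeys these rules.

1. At any time the adversary may raise the level by one, or release a job of a task that has not released one before. Several moves may occur at one instant. The scheduler sees them one at a time.
2. The scheduler divides its speed among the pending jobs.
3. A job finishes when its work reaches its budget at the current level. In particular, a job released below its birth level finishes at once.
4. A job is dropped when the level exceeds its criticality.
5. The scheduler loses, and play ends, if a job is pending at its deadline.

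At each instant, completions and deadlines are handled before the adversary moves.

**Lemma 1.** *Fix rationals $s_0\ge1$, $\delta>0$ and $U>0$. A level game with $N$ tasks can be transformed in polynomial time into a sporadic system $\tau$ with the same levels and utilization at most $U$, such that:*

*(a) If the scheduler wins the game at speed $s_0$, then $\tau$ is feasible at unit speed, without processor sharing.*

*(b) If the adversary wins at speed $s$ without releasing any job below its birth level, then $\tau$ is infeasible at speed $s/((1+\delta)s_0)$, even with processor sharing.*

*If the game's parameters are multiples of $1/M$ and at most $M$, then the parameters of $\tau$ are polynomial in $M$ and $N$.*

*Proof.* Replace each positive budget $C$ by $QC$, each zero budget by $1$, and each deadline $D$ by $(1+\delta)s_0QD$. Choose the integer $Q$ so that these numbers are integers and $\delta QD\ge N$ for every $D$. Give all tasks a common minimum separation that exceeds the sum of the deadlines and makes the utilization at most $U$. The size bound is immediate.

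(a) Call a maximal interval covered by release-to-deadline windows a *phase*. No task releases twice in a phase. Indeed, up to the first repeated release the phase would be covered by at most one window per task, and so would be shorter than the minimum separation. We schedule each phase separately, computing the observed level from its own jobs. This never overestimates the true observed level.

Simulate the winning strategy. One unit of game time is $s_0Q$ real units, and one unit of game work is $Q$ real units.

- Whenever the observed level rises, raise the game level to match.
- When a job arrives, stop the game clock and run the job for one unit of time, or until it finishes. Then release its copy in the game.
- Cut the time during which the game clock runs into slices of real length $1/4$. In each slice, give the unfinished jobs in turn the work their copies received in the previous slice.

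Because of its initial unit, an unfinished job is strictly ahead of its copy. It has also received less than its budget at the observed level. So a job finishes no later than its copy. This includes the case of a zero game budget, where the real budget is $1$.

The clock is stopped for at most $N$ units per phase. Hence each job finishes, or loses its guarantee, within $s_0QD+N\le(1+\delta)s_0QD$ of its release.

(b) Take a correct scheduler for $\tau$ at the stated speed. Measuring time in units of $(1+\delta)s_0Q$ and work in units of $Q$ makes its speed $s$. Play the adversary's strategy against it. After each move, set the execution time of every unfinished job to its budget at the announced level.

The scheduler is online, so these changes do not alter the past. There are finitely many moves, so they define one legal behavior of $\tau$. At each instant, the observed level is at most the level announced before that instant's moves. The scheduler therefore meets every deadline the game requires, a contradiction. ∎

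## III. Chains of Carry-over Jobs

### A. Definition

A *chain* occupies consecutive levels, called its *stages* $0,\dots,K$. Stage $k$ has *position* $2^{k+1}$ and a *toll* $c_k$ with $0<c_k\le2^{k-1}$. The chain has the following tasks.

| Task | Birth | Budget at birth | Criticality | Largest budget | Deadline |
|---|---|---|---|---|---|
| $R_0$ | stage $0$ | $1$ | stage $0$ | $1$ | $1$ |
| $R_k$, $1\le k\le K$ | stage $k-1$ | $c_{k-1}$ | stage $k$ | $2^k$ | $3\cdot2^{k-1}$ |
| $R_{K+1}$ | stage $K$ | $c_K$ | stage $K$ | $c_K$ | $c_K$ |

We use the same name for a task and its job. At stage $k$, the only chain jobs that can be pending are $R_k$ and $R_{k+1}$. If $R_k$ has slack, the scheduler can pay the toll and finish $R_{k+1}$ while it is small. Otherwise $R_{k+1}$ must wait, and it enters the next stage without slack.

A stage is *plain* if $c_k=2^{k-1}$. Every other stage *reads* a designated task outside the chain, called a *token*. Its toll will be small enough to be paid from the token's slack, if the token has any. Stage $0$ is always plain, and stage $K$ is always a reading stage.

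### B. The adversary's use of a chain

To *run the chain from time $t_0$*, the adversary raises the level to stage $0$ at $t_0$ and releases $R_0$ at $t_0+1$. For $k=0,\dots,K$, at time $t_0+2^k$ it sets the level to stage $k$ and releases $R_{k+1}$.

Stage $k$ then ends at $t_0+2^{k+1}$, which is the deadline of $R_k$. We say that the stage *holds* if $R_{k+1}$ is unfinished at that time.

**Lemma 2.** *Let the speed be at most $5/4$. Suppose that stages $0,\dots,k-1$ hold and that the scheduler has not lost by the end of stage $k$. Then:*

*(a) It has done $2^{k+1}-1$ units of work on $R_0,\dots,R_k$.*

*(b) If stage $k$ is plain, then it holds.*

*(c) If $k=K$, then it has also finished $R_{K+1}$.*

*Proof.* Each $R_j$ with $j\le k$ was pending in stage $j$, and its deadline is the end of that stage. So it received $2^j$ units, which gives (a).

These jobs were released no earlier than $t_0+1$. The work left for $R_{k+1}$ is thus at most $(2^{k+1}-1)/4<2^{k-1}$, which gives (b).

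The deadline of $R_{K+1}$ falls inside stage $K$, which gives (c). ∎

### C. The scheduler's handling of a chain

From now on let $\rho=0.23$. Our schedulers have speed $1+\rho$, divided into a *main server* of rate $1$ and a *side server* of rate $\rho$. Chains run on the main server and tokens on the side server.

On entering a reading stage $k$, the scheduler may *grant a loan*, at most once per chain. The loan is charged to the token being read. For the duration of that stage, it entitles $R_k$ to $c_k$ units of work from the side server.

The main server gives $R_k$ priority over $R_{k+1}$ at every stage before the loan. From the stage of the loan onward, it gives $R_{k+1}$ priority over $R_k$.

Each token will also have a position. The side server gives priority to smaller positions, and serves a loan immediately ahead of the token to which it is charged.

**Lemma 3.** *Suppose that a loan is granted no later than on entry to stage $K$. Suppose also that if it is granted at a stage with position $w$ and toll $c$, then the side server does at most $H$ units of higher-priority work in that stage, where*
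$$c+H\le\tfrac38\rho w. \tag{1}$$
*Then no job of the chain misses its deadline, whatever the adversary does.*

*Proof.* Consider $R_k$ with $k\le K$.

If stage $k$ precedes the loan, then $R_k$ waits at most $2^{k-1}$ for $R_{k-1}$ in stage $k-1$, and does not wait in stage $k$. Its own execution takes at most $2^k$. The job $R_0$ never waits.

If stage $k$ follows the stage of the loan, then $R_k$ does not wait in stage $k-1$, and waits at most $c_k\le2^{k-1}$ in stage $k$.

Now let the loan be granted at stage $k$. Let $y\le c_{k-1}\le2^{k-2}$ be the work that $R_k$ received earlier. When it is first pending in stage $k$, its age is at most $2^{k-1}+y$. Suppose it stays pending for another $2^k-y\ge3w/8$ time units. The main server gives it at least $2^k-y-c_k$ units, and by (1) the side server gives it the full $c_k$. So it finishes by age $3\cdot2^{k-1}$.

Finally, $R_{K+1}$ never waits. ∎

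## IV. PSPACE-Hardness with a Gap of One Percent

### A. Construction

**Proposition 1** (From [13]). *Deciding the truth of a closed prenex quantified Boolean formula with a CNF matrix is PSPACE-complete.*

We assume that no clause is empty, and limit occurrences by the cycle construction of Tovey [14]. Replace the $j$ occurrences of a variable $x$ by new innermost existential variables $z_1,\dots,z_j$. Add clauses for the implications $x\to z_1\to\dots\to z_j\to x$. Now no clause repeats a variable. Moreover, each variable has one literal that occurs at most twice, while its other literal occurs at most once.

Let the variables be $x_1,\dots,x_n$ in quantifier order, and put $W_i=2^{16(n+1-i)}$. Token $A_i$, at position $W_i$, represents the literal of $x_i$ that occurs at most twice. Token $B_i$, at position $16W_i$, represents the other literal.

The first levels belong to the variables, in quantifier order. An existential variable has one level and a universal variable has two. They are followed by one chain for each clause. Variable $x_i$ has the following tasks, with budgets and deadlines in units of $W_i$.

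| Task | Birth | Criticality | Budget | Deadline |
|---|---|---|---|---|
| $A_i$ | first level of $x_i$ | $L$ | $0.229$ | $5$ |
| $B_i$ | last level of $x_i$ | $L$ | $3.31$ | $20$ |
| $X_i$ | last level of $x_i$ | its birth level | $4.691$ | $4$ |
| $Y_i$ (universal $x_i$ only) | first level of $x_i$ | its birth level | $4.92$ | $4$ |

There is one exception. If $x_i$ is existential, then $B_i$ has budget only $0.229W_i$ at its birth level. Note that $4.691+0.229=4.92=4(1+\rho)$.

The chain of a clause reads the token of each of its literals at that token's position, and ends with the last such stage. The toll is $0.07W_i$ for $A_i$ and $0.92W_i$ for $B_i$.

### B. Analysis

**Lemma 4.** *If the formula is false, the adversary wins at speed $s=1.2425$.*

*Proof.* The adversary follows a strategy that falsifies the formula. It spends time $4W_i$ on each $x_i$ in turn, releasing jobs at the start of that period.

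- If $x_i$ is existential, it goes to the level of $x_i$ and releases $A_i$, $B_i$ and $X_i$. If $B_i$ finishes in the period, it regards the literal of $A_i$ as false. Otherwise it regards the literal of $B_i$ as false.
- If $x_i$ is universal and the literal of $A_i$ is to be false, it goes to the first level of $x_i$ and releases $A_i$ and $Y_i$.
- If $x_i$ is universal and the literal of $B_i$ is to be false, it goes to the second level of $x_i$ and releases $B_i$ and $X_i$.

At the end some clause is false, and the adversary immediately runs its chain. Suppose the scheduler never loses. We show by induction that every stage holds, which contradicts Lemma 2(c). Lemma 2(b) covers the plain stages.

Consider a stage that reads a token of $x_i$, and write $W=W_i$. The later variables took time $\Delta=4\sum_{j>i}W_j$, and $1+s\Delta<0.001W$. We count work from the token's release to the end of the stage. This interval contains the token's deadline.

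Suppose the token is $A_i$. The interval has length $5W+\Delta$. The scheduler spent $4.92W$ either on $Y_i$ or on $X_i$ and $B_i$ together. It spent $0.229W$ on $A_i$, and $W-1$ on earlier chain jobs by Lemma 2(a). The work left for the toll is at most
$$(6.2125-6.149)W+1+s\Delta<0.07W .$$

Suppose the token is $B_i$. The interval has length $20W+\Delta$. Since its literal is false, $B_i$ needed its full budget $3.31W$. The scheduler also spent $4.691W$ on $X_i$ and $16W-1$ on earlier chain jobs. The work left is at most
$$(24.85-24.001)W+1+s\Delta<0.92W .$$

In both cases the stage holds. ∎

The converse must cover every release pattern, including patterns that visit many chains.

**Lemma 5.** *If the formula is true, the scheduler wins at speed $1.23$.*

*Proof.* At a level of $x_i$, the whole processor runs the first pending job in the list given below. If there is none, the side server works as usual.

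- On entering the level of an existential $x_i$, choose its value by a winning strategy for the formula. The list is: the true literal's token, then $X_i$, then the false literal's token.
- For a universal $x_i$, the list is $Y_i,A_i$ at the first level and $A_i,X_i,B_i$ at the second. On leaving the second level, declare the literal of $A_i$ false exactly if $A_i$ was pending at the first level and is still pending.

The values are fixed in quantifier order, so they satisfy every clause. In each chain, grant the loan at the first stage that reads a true literal.

Fix $i$ and write $W=W_i$. The job $Y_i$ never waits, and $X_i$ waits for at most $0.229W$ units of work. So both meet their deadlines.

Call the jobs of variables $x_j$ with $j>i$, together with the loans charged to their tokens, *later work*. Its total is at most $15\sum_{j>i}W_j<0.001W$.

A token of $x_i$ can suffer two special kinds of delay.

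1. It can wait at the levels of $x_i$ for a job other than $A_i$. This takes time at most $4W$.
2. It can wait for loans charged to itself. This takes time at most $2(0.07W)/\rho$ for $A_i$ and $0.92W/\rho$ for $B_i$, so again at most $4W$.

No token suffers both. To see this, note that a token delayed by its own loan represents a true literal and is pending in some chain. If $x_i$ is existential, this token headed the list. If $x_i$ is universal and the token is $A_i$, then it was not pending at the first level, and it headed the list at the second. If $x_i$ is universal and the token is $B_i$, then $A_i$ ran throughout the second level.

At any other time when $A_i$ is pending, either $A_i$ or later work is being executed at rate at least $\rho$. So $A_i$ is pending for at most
$$4W+(0.229+0.001)W/\rho=5W .$$
For $B_i$ we must also count $A_i$ and its two possible loans. So $B_i$ is pending for at most
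$$4W+(3.31+0.229+0.14+0.001)W/\rho=20W .$$

It remains to check (1). For a loan charged to $A_i$ it reads $0.07+0.001\le0.08625$. For a loan charged to $B_i$ it reads $0.92+0.37\le1.38$. Lemma 3 now covers the chains. ∎

**Theorem 1.** *Fix $U>0$. For constrained-deadline sporadic systems of utilization at most $U$, with $L$ part of the input, it is PSPACE-hard to distinguish systems feasible at speed $1$ from systems infeasible at speed $1.01$.*

*Proof.* Each chain has $O(n)$ stages and each number has $O(n)$ bits. Apply Lemma 1 with $s_0=1.23$ and $\delta=10^{-4}$. Lemmas 4 and 5 give the result, since $1.01\cdot1.0001\cdot1.23<1.2425$. ∎

The same gap holds for finite job sets with known release times, which is the model of [5]. In Lemma 4 each task has only one possible release time. Release one job of every task at that time, and give execution time $1$ to those the adversary does not use. These extra jobs cannot raise the observed level, so the proof is unchanged.

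## V. Hardness in the Strong Sense

Section IV gives each variable its own time scale, so its deadlines are exponentially large. To exclude pseudo-polynomial tests we can use only logarithmically many scales. We therefore store many bits at one scale, as small jobs that grow at different levels. Extra speed lets the scheduler corrupt a small fraction of these bits, so we start from a problem that already has a gap.

### A. Construction

The next statement combines Dinur's PCP theorem with the linear-size reductions of Papadimitriou and Yannakakis.

**Proposition 2** (From [15], [16]). *There are constants $d$ and $\gamma\in(0,1)$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula with $\nu$ clauses to a graph of maximum degree at most $d$ on $n\le\nu(\log\nu)^{O(1)}$ vertices, together with an integer $q\le n$. If the formula is satisfiable, the graph has a vertex cover of size at most $q$. Otherwise every vertex cover has more than $q+\gamma n$ vertices.*

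We may assume that no vertex is isolated. Color the graph properly with $r=d+1$ colors, and take $r$ disjoint copies with the colors shifted cyclically. The resulting graph has $r$ color classes of $n$ vertices each, which we call *groups*. In the satisfiable case, it has a cover with at most $q$ vertices per group. In the other case, no set with at most $q+\gamma n$ vertices per group is a cover.

Let this graph have $m$ edges. Give each edge $e$ a distinct label $(e_1,\dots,e_p)\in\{0,1\}^p$, where $p=\lceil\log_2m\rceil$. We write an edge as $e=uv$ with $u$ in group $g$, $v$ in group $h$ and $g<h$. Its *type* is $(g,h)$.

Each edge is checked by two chains, one for each endpoint. There are four kinds of token.

- Each vertex has a token, which records whether the scheduler put it in the cover.
- Each type has a *mark*, which records that a first chain got through.
- Each type has $2p$ *keys* $Z(i,b)$, for $1\le i\le p$ and $b\in\{0,1\}$. A key can be released only once, and this forces the two chains to concern the same edge.
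- Each group has a *gate*, which limits the number of chains that can draw large loans.

**Positions.** The vertices of a group share one position. Every other token has its own. Positions increase in the following order: all gates, all keys, group 1, the marks of types $(1,\cdot)$, group 2, the marks of types $(2,\cdot)$, and so on up to group $r$.

Let $\Lambda$ be the least power of two that is at least $10^4(n+m)/\gamma$. The first position is $\Lambda$. The ratio of consecutive positions is $2^9$ between two keys and $\Lambda$ otherwise. Since $r$ is constant and $p=O(\log n)$, all positions are polynomial in $n$. Let $W^*$ be the largest position of a key.

**Levels.** First come *selection levels*, one for each of the groups $r,r-1,\dots,1$ in that order. Then, for each $g=1,\dots,r$, come:

1. one *arming level* for each key of a type $(g,\cdot)$ and for the gate of $g$, in decreasing order of position;
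2. for each vertex of group $g$ in turn, one chain for each incident edge.

These chains *belong* to that vertex and to group $g$.

**Tasks.** In the table, $W$ is the position of the token or group concerned, and $\kappa=\rho W/(32n)$.

| Task | Budget | Deadline |
|---|---|---|
| Vertex | $\kappa$ before its own chains, $\frac{15}{16}\rho W$ during them | $2W$ |
| Selection task of a group | $(1+\rho)W-q\kappa$ | $W$ |
| Gate or key | $\frac{27}{32}\rho W$ | $W$ |
| Arming task of a gate or key | $\frac12W+\frac18\rho W$ | $\frac12W$ |
| Mark | $\frac{55}{32}\rho W$ | $2W$ |

A vertex is born at the selection level of its group, and its criticality is the last level of its own chains. A selection or arming task has its own level as both birth level and criticality. Gates, keys and marks are born just after the last selection level and have criticality $L$.

**Chains.** Let $e=uv$ have type $(g,h)$. Its chains use the keys and the mark of that type.

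- The *first chain* belongs to $u$. It reads the gate of $g$ and the keys $Z(i,e_i)$, each at half its position. It then reads $u$ and the mark at their positions, and ends.
- The *second chain* belongs to $v$. It reads the gate of $h$ at half its position. It then reads the keys $Z(i,1-e_i)$, the mark and $v$ at their positions, and ends.

A reading stage with position $w$ has toll $\rho w/4$. There are $L=O(n\log n)$ levels in all.

### B. The case without a small cover

**Lemma 6.** *If the formula is unsatisfiable, the adversary wins at speed $s=1+\rho+\eta$, where $\eta=\gamma\rho/128$.*

*Proof.* Note that $s<5/4$. Suppose the scheduler never loses.

At each selection level, the adversary releases the group's vertices and its selection task, and waits for time $W$. The vertices receive at most $q\kappa+\eta W=(q+\gamma n/4)\kappa$ units of work. Call a vertex *selected* if it receives at least $(1-\gamma/4)\kappa$. If $j\le n$ vertices of the group are selected, then
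$$j\le q+\gamma n/4+\gamma j/4\le q+\gamma n/2 .$$
So some edge $e=uv$, of type $(g,h)$, has neither endpoint selected.

To *arm* a token at position $W$, the adversary goes to its arming level, releases the token and its arming task, and waits for time $W/2$. It now does the following without pauses.

1. It arms the keys $Z(i,e_i)$ and the gate of $g$, in decreasing order of position.
2. It releases the mark and runs the first chain of $e$.
3. It arms the gate of $h$.
4. It releases the keys $Z(i,1-e_i)$ and runs the second chain of $e$.

No task is released twice, and the level only rises.

Let $W$ be the position of either endpoint. The time from the end of its selection period to the start of its chain is at most the sum of the smaller positions, hence at most $2W/\Lambda$. Since $2sW/\Lambda<\gamma\kappa/4$, the endpoint is still pending when its chain starts. It therefore needs its large budget.

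We show by induction that every stage holds, except the last stage of the first chain. Lemma 2(b) covers the plain stages.

At a reading stage, let the token have position $W$ and deadline $D$. The interval from its release to the end of the stage has length $D+\Delta$. Here $\Delta\ge0$ is at most the sum of the smaller positions, so $\Delta\le W/511$.

The next table lists the work forced in this interval. It counts the work in Lemma 2(a) as the full position of the stage, which overstates the total by at most $2$. The *deficit* is $(1+\rho)D$ minus the listed work.

| Token read | Forced work, besides the token's budget | Deficit | Toll |
|---|---|---|---|
| Gate or key, at $W/2$ | arming task; chain $W/2$ | $\frac1{32}\rho W$ | $\frac4{32}\rho W$ |
| Key, at $W$ | chain $W$ | $\frac5{32}\rho W$ | $\frac8{32}\rho W$ |
| Vertex | selection task; chain $W$ | $\le\frac3{32}\rho W$ | $\frac8{32}\rho W$ |
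| Mark, in the second chain | first chain $W+\frac14\rho W$; second chain $W$ | $\frac1{32}\rho W$ | $\frac8{32}\rho W$ |

The last row uses Lemma 2(c) for the first chain.

The work left for the toll is at most the deficit plus $\eta D+s\Delta+2$. Each of these three terms is at most $\rho W/64$. In every row the toll exceeds the deficit by at least $3\rho W/32$, so the stage holds.

In particular, the last stage of the second chain holds. This contradicts Lemma 2(c). ∎

### C. The case with a small cover

Fix a cover with at most $q$ vertices per group. The scheduler has speed $1+\rho$ and works as follows.

At the selection level of a group, the whole processor runs the group's cover vertices first, then its selection task, and then its other vertices. If none of these is pending, the side server works as usual.

An arming task runs on the main server and receives a loan of $\rho W/8$, charged to its token.

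Within the position of a group, the side server first serves the vertices whose current budget is $\kappa$. It then serves any loan, and last the one vertex whose budget is large.

A chain is granted its loan at the first reading stage whose condition below is true on entry.

| Token read | Condition for granting |
|---|---|
| Gate or key, at half its position | The token is not pending |
| Key, at its position | The key has been released and has finished |
| Vertex | The vertex is in the cover |
| Mark, in a first chain | Always |
| Mark, in a second chain | No first chain has drawn more than $\rho W^*$ work on a loan charged to this mark |

Recall that play ends at the first missed deadline. In the arguments below, no job has therefore been pending for longer than its deadline.

**Lemma 7.** *Every chain is granted a loan no later than on entry to its last stage.*

*Proof.* This is clear for first chains. Suppose the second chain of an edge $e'$ is refused at its gate, its keys and its mark. Then the first chain of some edge $e=uv$ of the same type drew more than $\rho W^*$ from the mark.

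That first chain was refused at all its earlier reading stages. So $u$ is outside the cover, and every key $Z(i,e_i)$ had been released. Its last stage lasted longer than $W^*$, so all these keys had finished when that stage ended.

The second chain came later and found no key $Z(i,1-e'_i)$ finished. Hence $e_i=e'_i$ for all $i$, and $e=e'$. Since $u$ is outside the cover, $v$ is in it. The loan is therefore granted at $v$. ∎

Say that a chain *passes its gate* if it is refused a loan there. Call a chain's loan *stray* if that chain and some later chain of the same group both pass the gate. Thus each group has at most one non-stray chain loan that is charged to a token other than its gate.

The *interference at position $W$* is the total work on tokens, loans and selection tasks at smaller positions. If $W$ is not the position of a gate, it also includes all stray loans.

**Lemma 8.** *The interference at position $W$ is at most $\rho W/64$.*

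*Proof.* A stray loan is drawn between two instants at which the same gate is pending. The gate has only one job, so it is pending throughout that time. Hence all stray loans together amount to at most $\rho$ times the sum of the gate positions.

The total work at any one position $W'$ is at most $(n+m+6)\rho W'$. So the work at positions up to $W'$ is at most $2(n+m+6)\rho W'$. If $W'$ is at least the largest gate position, stray loans add at most $2\rho W'$. By the choice of $\Lambda$, the sum is at most $\rho\Lambda W'/128$. This proves the lemma when the preceding position is $W/\Lambda$. There is no interference at the first position.

It remains to consider a key. As just shown, gates and stray loans contribute at most $\rho W/128$. A smaller key at position $W'$ contributes its own job, its arming loan, and at most two non-stray chain loans. These total less than $2\rho W'$. Summing over the smaller keys gives at most $2\rho W/511<\rho W/128$. ∎

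**Lemma 9.** *If the formula is satisfiable, the scheduler wins at speed $1+\rho$.*

*Proof.* A selection task waits for at most $q\kappa$ units of work, so it meets its deadline. An arming task receives $W/2$ from the main server within its deadline. It also receives its whole loan, because $\rho W/8+\rho W/64\le\rho W/2$.

For the chains we check (1). At a stage with position $W/2$ that reads a token at $W$, the left side is at most $9\rho W/64$ and the right side is $12\rho W/64$. At the other reading stages, small vertices add at most $n\kappa=\rho W/32$ to the interference. The left side is then at most $19\rho W/64$ and the right side is $24\rho W/64$. Lemmas 3 and 7 cover all chain jobs.

Now consider a token at position $W$. By Lemma 8, interference delays it for at most $W/64$.

*Gates and keys.* No chain loan charged to such a token is granted while it is pending. So it waits for at most one such loan, namely one in progress at its release. If it was pending at its arming level, it waits for none, but may wait for the arming loan. A loan at the full position of a key is granted only after the key has finished. Its own loans thus delay it for at most $W/8$, and
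$$\tfrac{27}{32}W+\tfrac18W+\tfrac1{64}W\le W .$$

*Vertices.* Small vertices of its group delay a vertex for at most $W/32$. It never waits for another large vertex of its group, or for a loan charged to one. If it is outside the cover, it waits at most $W$ for the selection task and is charged no loan. If it is in the cover, it does not wait for the selection task, and its one possible non-stray loan takes at most $W/4$. In both cases it is pending for at most
$$\tfrac{15}{16}W+W+\tfrac1{32}W+\tfrac1{64}W\le2W .$$

*Marks.* A mark is charged at most one non-stray loan by first chains and at most one by second chains. If the former exceeds $\rho W^*$, the latter is not granted. Together they take time at most $W/4+W^*\le W/4+W/64$. So the mark is pending for at most
$$\tfrac{55}{32}W+\tfrac14W+\tfrac1{64}W+\tfrac1{64}W=2W .$$

Thus every deadline is met. ∎

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for every fixed $U>0$. For constrained-deadline sporadic systems of utilization at most $U$, with $L$ part of the input, it is NP-hard in the strong sense to distinguish systems feasible at speed $1$ from systems infeasible at speed $1+\varepsilon_0$.*

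*Proof.* Choose a rational $\varepsilon_0>0$ with $(1+\varepsilon_0)^2(1+\rho)\le1+\rho+\eta$. Apply Lemma 1 with $s_0=1+\rho$ and $\delta=\varepsilon_0$, and use Lemmas 6 and 9. The game's parameters are polynomial in $n$ and have a common denominator $O(n)$. So every parameter of the sporadic system is polynomial in $n$. ∎

## VI. Consequences for Schedulability Tests

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ [17].

**Corollary 1.** *Consider tests for constrained-deadline sporadic systems with any number of levels, even with utilization at most a fixed $U>0$.*

*(a) Unless P = NP, no pseudo-polynomial test is $(1+\varepsilon_0)$-tight.*

*(b) Under ETH, for any fixed $\beta\in(0,1)$, no $(1+\varepsilon_0)$-tight test runs in time $2^{O(L^{1-\beta})}$ times a pseudo-polynomial.*

*Proof.* Part (a) follows from Theorem 2. In that reduction $L=O(n\log n)\le\nu(\log\nu)^{O(1)}$. A test as in (b) would therefore decide satisfiability in time $2^{o(\nu)}$. ∎

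Call a test *search-and-check* if it accepts $\tau$ exactly when
$$\exists y\ \forall z:\ \Phi(\tau,y,z),$$
where $y$ and $z$ have polynomially many bits and $\Phi$ is computable in polynomial time. For example, $y$ may list tightened deadlines or priorities for every level. The string $z$ may list an interval length and all $L-1$ switch instants, and $\Phi$ may be a demand inequality. The multi-level extension outlined in [2], combined with exhaustive deadline search, has this form.

**Corollary 2.** *Unless $\mathrm{PSPACE}=\Sigma_2^{\mathrm P}$, no search-and-check test for systems with any number of levels is $1.01$-tight.*

*Proof.* The systems accepted by such a test form a language in $\Sigma_2^{\mathrm P}$. If the test were $1.01$-tight, this language would be PSPACE-hard by Theorem 1. ∎

## VII. Conclusions

When the number of criticality levels is unbounded, limited computation alone costs a constant factor in processor speed, under standard complexity assumptions. Pseudo-polynomial time and low utilization, which suffice for an exact test with one level, do not remove this cost. The exponential dependence on $L$ noted in [2] is, under ETH, nearly unavoidable for any test that approaches the online optimum.

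The constants are small and we have not optimized them. The largest speed gap for which hardness persists is not determined here. Our reductions also leave open whether a constant gap is hard for some fixed number of levels when parameters are written in binary.
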